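# Wigner–Dyson statistics in almost diagonal random matrices with a vanishing resonance sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\times N$ Hermitian matrices with independent centered Gaussian entries and a diagonal of order one. The hopping is measured by the resonance sum $S=\max_i\sum_{j\ne i}(\mathbb E|H_{ij}|^2)^{1/2}$. In the unitary class, the two- and three-level terms of the Yevtushenko–Kravtsov virial expansion are shown to be $O(S)$ and $O(S^2)$ for every variance profile, uniformly in time and in $N$. Nevertheless, $S\to0$ implies neither Poisson statistics nor localization. Given a bounded energy interval, we construct a unitary ensemble with $S\le C(\ln\ln N)^2/\ln N$ which has sine-kernel statistics at every energy of the interval. Its profile depends on $|i-j|$ and on $N$, and $N$ runs through a sequence. Conversely, $S\le 1/(20\ln N)$ implies Poisson statistics for every profile in the orthogonal and unitary classes. The weakest hopping that can produce Wigner–Dyson statistics is thus determined up to a factor $(\ln\ln N)^2$.

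## I. INTRODUCTION

The local statistics of energy levels in a large disordered system usually takes one of two forms. Localized states give independent, Poissonian levels, while strongly mixed states give the Wigner–Dyson statistics [1]. A basic question of random matrix theory is how much hopping must be added to a random diagonal matrix in order to pass from one to the other.

The answer is known for the Rosenzweig–Porter model [2], where all hopping entries have size $\mathcal B/N$. The crossover occurs at $\mathcal B\sim1$ [3], and the regimes on both sides have been treated rigorously [4,5]. For a general variance profile the role of $\mathcal B$ is played by the resonance sum $S$. Up to a constant, it bounds the mean number of sites $j$ in resonance with a given site $i$, that is, with $|H_{ii}-H_{jj}|<|H_{ij}|$. Counting resonances [6] locates the transition in power-law banded matrices [7]. Boundedness of this sum is also used as a general sufficient criterion for localization; see Eq. (8) of Ref. [8].

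Yevtushenko and Kravtsov [9] turned resonance counting into an expansion of the spectral form factor in the number of interacting levels. They obtained the two- and three-level terms for an arbitrary profile, and proposed the expansion as a way to decide when a weak interaction of levels leads to delocalization. It was developed further in Refs. [10,11]. We show below that in the unitary class these terms are $O(S)$ and $O(S^2)$. This suggests that the remainder, too, should vanish with $S$ for every profile.

A warning comes from trees. There the localization threshold contains an extra logarithm of the connectivity [12], as has been proved in Refs. [13,14]. Those results concern the spectral type of an infinite tree, not level statistics. To our knowledge, all earlier proofs of Wigner–Dyson statistics for the ensembles considered here require $S\to\infty$.

The goal of this paper is to find how far the two- and three-level terms can be trusted for a general profile. There are two main results.

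* If $S\le1/(20\ln N)$, the statistics is Poissonian for every profile, real or complex (Section IV).
* For a sequence of sizes there is a translation-invariant, $N$-dependent profile in the unitary class with $S\le C(\ln\ln N)^2/\ln N$ and Wigner–Dyson statistics. This holds on any prescribed bounded energy interval, with $C$ depending on the interval (Section V).

The example is a sum of Rosenzweig–Porter couplings, each of which is deep in the Poisson regime. Such a coupling gives an eigenvector tails of size $|H_{ij}|/|H_{ii}-H_{jj}|$. They carry almost no probability, but their contribution to the norm $\|\psi\|_1=\sum_x|\psi(x)|$ is enhanced by a logarithm. This is the effect behind the singularity at the moment of order $1/2$ in Ref. [15]. A nested sequence of couplings, as in the ultrametric ensemble [16], multiplies these gains. A last coupling, between sites that are congruent modulo a large number, converts the tails into a strong interaction of levels.

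Two difficulties arise on this route. The tails must be bounded from below for all relevant eigenvectors at once; the tool for this is given in Section III. Also, the final interaction exceeds the level spacing only by a power of $\ln N$; this is dealt with in Appendices B and C. The consequences for the virial expansion are drawn in Section VI.

## II. BASIC DEFINITIONS

Let $H=\mathrm{diag}(\varepsilon)+V$ be an $N\times N$ Hermitian matrix with independent centered Gaussian entries on and above the diagonal:

$$
\mathbb E\,\varepsilon_i^2=1/\beta,\qquad V_{ii}=0,\qquad \mathbb E|V_{ij}|^2=\sigma_{ij}^2,\qquad S=\max_i\sum_{j\neq i}\sigma_{ij}. \tag{1}
$$

The entries $V_{ij}$ are real for $\beta=1$ and circularly symmetric complex for $\beta=2$. The ensembles of Ref. [9] have $\sigma_{ij}^2=b^2\mathcal F(|i-j|)$. The density of $\varepsilon_i$ is $\rho(E)=\sqrt{\beta/2\pi}\,e^{-\beta E^2/2}<1$.

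We denote eigenvalues by $\lambda_\alpha$, normalized eigenvectors by $\psi_\alpha$, and the number of levels in an interval $I$ by $\mathcal N(I)$. Consider the correlation functions of the points $N\rho(E)(\lambda_\alpha-E)$. The statistics at $E$ is *Poissonian* if they all converge weakly to $1$. It is *Wigner–Dyson* if they converge weakly to $\det[\sin\pi(x_i-x_j)/\pi(x_i-x_j)]$. The form factor of Ref. [9] is

$$
\tilde K_N(\tau)=\frac1N\Big(\mathbb E|\mathrm{Tr}\,e^{itH}|^2-|\mathbb E\,\mathrm{Tr}\,e^{itH}|^2\Big),\qquad t=N\rho(0)\tau>0. \tag{2}
$$

Throughout, $N$ is large and $\ell=\ln N$. The letter $W$ denotes a GUE matrix with $\mathbb E|W_{ij}|^2=1$ for all $i,j$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ell^2}$. Any $N^{C}$ such events hold simultaneously w.o.p.

## III. THE METHOD

### A. Averaging over the diagonal

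For the moment, let $H=\mathrm{diag}(\varepsilon)+V$ have size $n$, where the $\varepsilon_i$ are independent with a bounded density $\varrho$, and $V$ is any Hermitian matrix independent of them. Let $H^{(x)}$ be $H$ with the site $x$ removed, and let $v$ be the removed column without its diagonal entry. Put

$$\Sigma_x(z)=v^*(H^{(x)}-z)^{-1}v-V_{xx}.$$

Let $H_\lambda$ be $H$ with $\varepsilon_x$ replaced by $\lambda+\Sigma_x(\lambda)$. It has the eigenvalue $\lambda$, with the eigenvector

$$u_x=e_x-(H^{(x)}-\lambda)^{-1}v .$$

Since $\partial\lambda_\alpha/\partial\varepsilon_x=|\psi_\alpha(x)|^2$, a change of variables gives the spectral averaging formula

$$
\mathbb E\sum_\alpha|\psi_\alpha(x)|^2\,Z(\lambda_\alpha,H)=\int d\lambda\;\mathbb E\big[\varrho(\lambda+\Sigma_x(\lambda))\,Z(\lambda,H_\lambda)\big]. \tag{3}
$$

We also use the Wegner and Minami estimates [17], in the sharp form of Combes, Germinet and Klein (Ref. [18], Eq. (2.13)). For every interval $I$ and every $r\ge1$,

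$$
\mathbb E\big[\mathcal N(I)(\mathcal N(I)-1)\cdots(\mathcal N(I)-r+1)\big]\le\big(n\|\varrho\|_\infty|I|\big)^r. \tag{4}
$$

In particular, the spectrum is almost surely simple.

**Lemma 1.** *Consider ensembles (1) of size $n\le N$, allowing the diagonal variance to be $1/\beta+o(1)$. Suppose that $S^2\ell\to0$. Then $\Sigma_x(\lambda)\to0$ in probability, and the mean density of states per site is $\rho(\lambda)+o(1)$. Both statements are uniform in $x$, $\lambda$ and $n$.*

*Proof.* By (4), with probability at least $1-2/N$ the matrix $H^{(x)}$ has no level within $N^{-2}$ of $\lambda$. In that case $|\Sigma_x(\lambda)|\le v^*\phi(H^{(x)})v$, where $\phi(\mu)=\min(N^2,|\mu-\lambda|^{-1})$. By (3), the averaged spectral measure at any site has density at most $1$. Hence

$$\mathbb E\,v^*\phi(H^{(x)})v=\sum_y\sigma_{xy}^2\,\mathbb E\,\phi(H^{(x)})_{yy}\le CS^2\ell .$$

This proves the first statement. The second follows from it and (3). ∎

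### B. Tails of Rosenzweig–Porter eigenvectors

The next lemma says that the tails predicted by first-order perturbation theory are present in every eigenvector.

**Lemma 2.** *Let $\ell^2\le n\le N$, $1/\ell\le b\le1$ and $r_0=\ell^2/n$. Let $H_0$ be a fixed block diagonal Hermitian matrix of size $n$, with levels $\lambda_\alpha$ and eigenvectors $\psi_\alpha$ supported in single blocks. Assume that*

$$
\#\{\alpha:|\lambda_\alpha-E|\le r\}\le40nr\quad\text{for all }r\ge r_0. \tag{5}
$$

*Let $J$ be a set of at least $\ell^4$ levels from different blocks, with $r_0<|\lambda_\alpha-E|\le d\le1$. For $\alpha\in J$, let $\|\cdot\|_\alpha$ be a seminorm depending only on the coordinates in the block of $\alpha$. Then, w.o.p., every normalized eigenvector $\Psi$ of $H_0+(b/n)W$ with energy within $N^{-10}$ of $E$ satisfies*

$$
\|\Psi\|_\alpha\ge\frac{b}{30nd}\,\|\psi_\alpha\|_\alpha\quad\text{for at least }|J|/8\text{ levels }\alpha\in J. \tag{6}
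$$

*Proof.* Work in the eigenbasis of $H_0$ and put

$$\sigma=b/n,\qquad D=\max(|H_0-E|,r_0),\qquad X=\sigma D^{-1/2}WD^{-1/2}.$$

Chevet's inequality [19] gives, for a fixed Hermitian $T$,

$$
\mathbb E\|TWT\|\le C\|T\|\,\|T\|_{\rm HS}. \tag{7}
$$

By (5), $\mathrm{Tr}\,D^{-1}\le Cn\ell$, so $\mathbb E\|X\|\le C\ell^{-1/2}$. As a function of $W$, the norm $\|X\|$ is Lipschitz with constant $\sigma/r_0\le\ell^{-2}$. By Gaussian concentration, $\|X\|\le1/4$ w.o.p.

Let $R$ be the set of levels within $r_0$ of $E$, so that $|R|\le40\ell^2$. Let $Q$ be its complement, and let $\mathsf s=\mathrm{sgn}(H_0-E)$ on $Q$. The resolvent at $E$ of the perturbed matrix restricted to $Q$ is

$$G=D^{-1/2}(\mathsf s+X_{QQ})^{-1}D^{-1/2},\qquad\|(\mathsf s+X_{QQ})^{-1}-\mathsf s\|\le1/3 .$$

Hence $\|G\|\le N$, and the smallest singular value of $G_{JJ}$ is at least $2/(3d)$. The matrix $Y=\sigma GW_{QR}$ has norm at most $1/3$. If $\Psi=\sum c_\alpha\psi_\alpha$, the eigenvalue equation gives

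$$
c_Q=-Yc_R+O(N^{-9}),\qquad\text{and so}\quad\|c_R\|\ge1/2. \tag{8}
$$

Condition on $W_{QQ}$ with $\|X_{QQ}\|\le1/4$. For a fixed unit vector $w\in\mathbb C^R$, the vector $(Yw)_J$ is a circular Gaussian with covariance

$$\sigma^2(G^2)_{JJ}\ge\sigma^2(G_{JJ})^2\ge(2\sigma/3d)^2 .$$

The probability that at least half of its coordinates have modulus below $\sigma/(10d)$ is therefore at most $2^{|J|}(3/20)^{|J|}\le e^{-\ell^4}$. The unit sphere of $\mathbb C^R$ has an $N^{-3}$-net of size $e^{C\ell^3}$. By a union bound and (8), w.o.p. every eigenvector in question has $|c_\alpha|\ge\sigma/(30d)$ for at least half of $\alpha\in J$.

Finally, conjugate $W$ by a diagonal matrix of independent random signs. This preserves its law and turns $\Psi$ into $\sum\pm c_\alpha\psi_\alpha$. Given all other signs, at least one choice of the sign of $\alpha$ yields $\|\Psi\|_\alpha\ge|c_\alpha|\,\|\psi_\alpha\|_\alpha$. These events are independent for different blocks. By Chernoff's bound, w.o.p. they occur for at least a quarter of the levels with $|c_\alpha|\ge\sigma/(30d)$. There are at most $n$ eigenvectors to consider, so (6) follows. ∎

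## IV. THE CASE OF POISSON STATISTICS

In this section $\beta\in\{1,2\}$, the profile is arbitrary, and $S\le1/(20\ell)$.

We first bound the eigenvectors by the fractional moment method [13], with the exponent $\kappa=1-1/\ell$. Marking the quantities that belong to $H^{(x)}$ by a prime, we have

$$u_x=e_x-\sum_{y\ne x}\frac{V_{yx}\,u'_y}{\varepsilon_y-\lambda-\Sigma'_y(\lambda)} .$$

Here $V_{yx}$ is independent of $H^{(x)}$, while $u'_y$ and $\Sigma'_y$ do not depend on $\varepsilon_y$. Moreover,

$$\sup_{w}\mathbb E|\varepsilon_y-w|^{-\kappa}\le3\ell,\qquad\sum_y\mathbb E|V_{yx}|^\kappa\le N^{1-\kappa}S^\kappa\le\frac{3}{20\ell}.$$

Thus $\mathbb E\|u_x\|^\kappa\le1+\frac12\max_y\mathbb E\|u'_y\|^\kappa$. By induction on the size, $\mathbb E\|u_x\|^\kappa\le2$ for $H$ and all its principal submatrices.

The normalized eigenvector of $H_\lambda$ has modulus $1/\|u_x\|$ at $x$. Formula (3) therefore gives $\mathbb E\sum_{\lambda_\alpha\in I}|\psi_\alpha(x)|^{2-\kappa}\le2|I|$. Since $|\psi(x)|\le N^{-1}+e|\psi(x)|^{2-\kappa}$, we obtain for all these matrices

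$$
\mathbb E\sum_{\lambda_\alpha\in I}|\psi_\alpha(x)|\le7|I|. \tag{9}
$$

Now fix $T$, and let $\lambda\in I=[E-T/N,E+T/N]$. Denote the levels of $H^{(x)}$ by $\mu_\gamma$, and the squared overlaps of its eigenvectors with $v$ by $w_\gamma$. By (9),

$$\mathbb E\sum_{\mu_\gamma\in I}\sqrt{w_\gamma}\le7S|I|,$$

so $N^2\sum_{\mu_\gamma\in I}w_\gamma\to0$ in probability. The Schur formula gives

$$
\frac{\det(H_\lambda-z)}{(\lambda-z)\det(H^{(x)}-z)}=1+\sum_\gamma\frac{w_\gamma}{(\mu_\gamma-\lambda)(\mu_\gamma-z)}. \tag{10}
$$

Fix a small $\theta>0$. By (4), with probability $1-O(\theta)$ the points $\lambda$ and $\mu_\gamma\in I$ are more than $2\theta/N$ apart. A term in (10) is negative only when $\mu_\gamma$ lies between $\lambda$ and $z$. Hence, with probability $1-O(\theta)-o(1)$, the right side is positive at every $z\in I$ whose distance from the $\mu_\gamma$ is at least $\theta/N$.

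On this event, away from the ends of $I$, each interval $(\mu_\gamma-\theta/N,\mu_\gamma+\theta/N)$ contains an odd number of levels of $H_\lambda$. By interlacing it contains exactly one. There are no further levels except $\lambda$. As $\theta$ is arbitrary, the other levels of $H_\lambda$ near $E$ coincide with those of $H^{(x)}$ up to $o(1/N)$, in probability.

For continuous, compactly supported $\phi_1,\dots,\phi_r$, consider

$$\mathcal M_r=\mathbb E\sum_{\alpha_1,\dots,\alpha_r\ \rm distinct}\ \prod_i\phi_i\big(N\rho(E)(\lambda_{\alpha_i}-E)\big).$$

Insert $1=\sum_x|\psi_{\alpha_1}(x)|^2$ and apply (3). By Lemma 1 we may replace $\rho(\lambda+\Sigma_x)$ by $\rho(E)$. By the preceding paragraph, with $T$ large, we may replace the other levels by those of $H^{(x)}$. Both errors vanish in expectation, because interlacing and (4) bound all moments of the sums.

Thus $\mathcal M_r$ equals $\int\phi_1$ times the average over $x$ of the corresponding $\mathcal M_{r-1}$ for $H^{(x)}$, up to $o(1)$. All estimates are uniform in the profile, and $H^{(x)}$ satisfies the same hypothesis as $H$. Induction on $r$ gives $\mathcal M_r\to\prod_i\int\phi_i$. We have proved:

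**Theorem 1.** *Let $\beta\in\{1,2\}$. For any sequence of ensembles (1) with $S\le1/(20\ln N)$, the statistics is Poissonian at every fixed energy. For large $N$ the eigenvectors are localized, in the sense that $\mathbb E\sum_{\lambda_\alpha\in I}\|\psi_\alpha\|_1\le7N|I|$ for every interval $I$.*

## V. THE CASE OF WIGNER–DYSON STATISTICS

### A. The ensemble

Let $\beta=2$. Fix $E_0>0$ and put $\rho_*=\rho(E_0+1)/2$. For an integer $M\to\infty$, choose $h$ with

$$
10^4/\rho_*\le h\le\ln\ln M, \tag{11}
$$

and set

$$k=\lceil10\ln\ln M\rceil,\qquad q=M^k,\qquad p=(q+1)^4,\qquad L=qp,\qquad N=qp^{21}.$$

The ensemble is defined by $\sigma_{ij}^2=b^2\mathcal F(|i-j|)$, where

$$
b=\frac h{\ln M},\qquad\mathcal F(r)=\sum_{n\in\{M,\,M^2,\,\dots,\,M^k,\;L,\;N/q\}}\frac{\mathbf 1[\,N/n\text{ divides }r\,]}{n^2}. \tag{12}
$$

Since $\ell\sim85k\ln M$, we have

$$
S\le(k+2)b\le Ch\,\frac{(\ln\ln N)^2}{\ln N} \tag{13}
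$$

with an absolute constant $C$. We also record that

$$3^k\ge\ell^9,\qquad b\rho_*\ge10^4/\ell,\qquad L\ge q^5,\qquad N\ge L^{17},$$

and that $M$ exceeds every fixed power of $\ell$.

The term $n$ in (12) couples the sites within each coset of the subgroup of order $n$ in $\mathbb Z_N$. We realize it by placing an independent matrix $(b/n)W$ on each coset. The diagonal variances that this introduces add up to $o(1)$, and we subtract them from the variance of $\varepsilon_i$.

The subgroups of orders $1,M,\dots,M^k,L$ are nested. For these values of $n$, an *$n$-block* is the matrix on one coset formed by $\varepsilon$ and the couplings of orders up to $n$. The $n$-blocks are independent and identically distributed, and their law is invariant under translations of the coset. Lemma 1 applies to them. Hence their density of states per site is at least $\rho_*$ on $I_0$, where

$$I_j=\{E:|E|\le E_0+2^{-j}\}.$$

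The last coupling, $V_*$, has order $N/q$ and amplitude $\sigma_*=bq/N$. It acts within the residue classes modulo $q$, which we call *classes*. Since $q$ and $N/q$ are coprime, each $q$-block contains exactly one site of each class.

A direct sum of blocks, of total size $n$, satisfies (5) w.o.p. at any given $E$. Indeed, (4) gives $\mathbb P(\mathcal N(I)\ge j)\le(n|I|)^j/j!$. It suffices to apply this with $|I|=2r$ and $j=\lceil20nr\rceil$ for $r=r_0,2r_0,4r_0,\dots$

### B. Growth of the norm $\|\psi\|_1$

Call an $M^j$-block *good* if all its eigenvectors with energy in $I_j$ have $\|\psi\|_1\ge3^j$. Every $1$-block is good. We show that w.o.p. all $M^j$-blocks with $j\le k$ are good.

Let $n=M^j$ and $E\in I_j$. An $n$-block is a direct sum of $M$ sub-blocks, perturbed by $(b/n)W$. Let $d$ run over the numbers for which $nd$ is a power of $2$ in $[M^{1/3},M^{2/3}]$. There are at least $\frac13\ln M$ of them, and $2r_0<d\le2^{-j}$.

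From each sub-block take the level nearest to $E$, and put it in $J_d$ if its distance from $E$ lies in $(d/2,d]$. By the lower bound on the density of states and by (4), a given sub-block contributes to $J_d$ with probability at least

$$\rho_*nd/M-(2nd/M)^2\ge\rho_*nd/(2M).$$

By Chernoff's bound, $|J_d|\ge\rho_*nd/4\ge\ell^4$ w.o.p.

Apply Lemma 2 to each $J_d$, taking for $\|\cdot\|_\alpha$ the norm $\|\cdot\|_1$ restricted to the sub-block of $\alpha$. The levels used lie in $I_{j-1}$, and different values of $d$ use different sub-blocks. If the sub-blocks are good, every eigenvector with energy within $N^{-10}$ of $E$ therefore satisfies

$$\|\Psi\|_1\ge\sum_d\frac{\rho_*nd}{32}\cdot\frac b{30nd}\,3^{j-1}\ge\frac{\rho_*h}{2880}\,3^{j-1}\ge3^j .$$

A union bound over an $N^{-10}$-net of $I_j$, and over the at most $2N$ blocks, proves the claim.

### C. Spreading over the classes

We next show that w.o.p. every eigenvector $\Psi$ of an $L$-block with energy in $I_{k+1}$ satisfies

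$$
\max_{x\in\mathcal C}|\Psi(x)|\ge\ell^2/q\qquad\text{for every class }\mathcal C. \tag{14}
$$

Fix a class $\mathcal C$ and an energy $E\in I_{k+1}$, and let $I=[E-q^{-3},E+q^{-3}]\subset I_k$. For a site $x$ of a $q$-block, let $f_a(\lambda)$ be the mean density of those levels of the block whose eigenvector has $|\psi(x)|\ge a$. By translation invariance it does not depend on $x$, and (4) gives $f_a\le q$.

A $q$-block is the sum of its traceless part and an independent Gaussian multiple of the identity, whose variance is of order $1/q$. This multiple shifts the levels without changing the eigenvectors. Averaging over it shows that $f_a$ is Lipschitz with constant $Cq^2$.

Let $a$ run over the powers of $2$ in $(1/(2q),1]$. There are at most $\ell$ of them. If $\|\psi\|_1\ge3^k$, then

$$\sum_aa\,\#\{x:|\psi(x)|\ge a\}\ge\tfrac12(3^k-1).$$

Sum this over the levels in $I$ and take the expectation. Since a $q$-block is good w.o.p., we get $\sum_aa\int_If_a\ge3^k\rho_*|I|/4$. By the Lipschitz bound, there is a value of $a$ for which

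$$f_a\ge f:=\frac{3^k\rho_*}{8a\ell}\quad\text{on all of }I .$$

Note that $1\le f\le q$. Put $d=\ell^5/(pf)$, so that $\ell^5/L\le d\le q^{-3}$.

An $L$-block contains $p$ independent $q$-blocks. From each of them take the level nearest to $E$. Put it in $J$ if its distance from $E$ lies in $(d/2,d]$ and its eigenvector has modulus at least $a$ at the site of class $\mathcal C$. This happens with probability at least $fd-(2qd)^2\ge fd/2$. Since $pfd=\ell^5$, we have $|J|\ge\ell^4$ w.o.p.

Apply Lemma 2 with $n=L$, taking for the seminorm the modulus at the site of class $\mathcal C$. It gives a site $x\in\mathcal C$ with

$$|\Psi(x)|\ge\frac{ba}{30Ld}=\frac{b\rho_*3^k}{240\,q\,\ell^6}\ge\frac{\ell^2}q .$$

A union bound over classes, blocks and a net of energies proves (14).

### D. The effective Hamiltonian

Fix $E$ with $|E|\le E_0$. Write $H=H_0+V_*$, where $H_0$ is the direct sum of the $L$-blocks. We work in the eigenbasis $\Psi_\alpha$ of $H_0$, and $\lambda_\alpha$ now denotes its levels.

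Let $\delta=L/N$. Let $P$ be the set of levels in the window $[E-\delta,E+\delta]$, let $P'$ be the other levels of the blocks that meet the window, and let $Q$ be all remaining levels. Put $D=\max(|H_0-E|,\delta)$. The following hold with probability tending to one.

1. All eigenvectors with $\alpha\in P$ satisfy (14).
2. Each level in $P$ is more than $2N^{-2/3}$ away from the other levels of its block. By (4), the failure probability is $O(LN^{-1/3})$.
3. The number $n=|P|$ is $2L\rho(E)(1+o(1))$. Lemma 1 gives its mean, and its variance is $O(L)$ by (4) and the independence of the blocks.
4. $\mathrm{Tr}\,D^{-1}\le N\ell^2$. By (4), its mean is $O(N\ell)$.

*Reduction to the window.* Put $X=D^{-1/2}V_*D^{-1/2}$. The matrix $V_*$ is a conditional expectation of a full matrix $\sigma_*W$, so (7) applies to it by Jensen's inequality. Its entries in any orthonormal basis have variance at most $\sigma_*^2$. Conditionally on $H_0$ we obtain

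$$\mathbb E\|X\|\le Cq\ell L^{-1/2},\qquad\mathbb E\|X_{P'\,\cdot}\|_{\rm HS}^2\le\sigma_*^2\,(nLN^{2/3})\,(N\ell^2)\le L^{-3},$$

where $X_{P'\,\cdot}$ denotes the rows in $P'$. Thus, with probability tending to one, $\|X\|\le q\ell^2L^{-1/2}=o(1)$ and $\|X_{P'\,\cdot}\|=o(1/L)$.

Fix $T$ and let $|e|\le T/N$. The restriction of $H-E-e$ to $P^c$ equals $D^{1/2}(\mathsf s-eD^{-1}+X_{P^cP^c})D^{1/2}$, where $\mathsf s=\mathrm{sgn}(H_0-E)$. It is invertible for all such $e$. The Schur complement on $P$ is

$$
\mathrm{diag}(\lambda_\alpha-E-e)+(V_*)_{PP}-\delta\,X_{PP^c}\,(\mathsf s-eD^{-1}+X_{P^cP^c})^{-1}X_{P^cP}. \tag{15}
$$

Dropping $eD^{-1}$ changes (15) by $O(|e|\,\|X\|^2)$. Setting the rows and columns $P'$ of $X$ to zero changes it by $O(\delta\|X_{P'\,\cdot}\|)$. Both errors are $o(1/N)$. Hence (15) equals $H_{\rm eff}-e+o(1/N)$, uniformly in $e$, where

$$
H_{\rm eff}=\mathrm{diag}(\lambda_\alpha-E)+(V_*)_{PP}-U,\qquad U=H_{PQ}(H_{QQ}-E)^{-1}H_{QP}, \tag{16}
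$$

and $\|U\|\le2\delta\|X\|^2\le2q^2\ell^4/N$.

By additivity of inertia, the number of levels of $H$ below $E+e$ is the number of negative eigenvalues of (15), plus a number that does not depend on $e$. The levels of $H-E$ and of $H_{\rm eff}$ at distance $O(1/N)$ from zero therefore coincide up to $o(1/N)$.

*The law of $H_{\rm eff}$.* Split each $L$-block into its traceless part and its Gaussian shift, whose variance is of order $1/L$. Condition on all traceless parts, on the labels of the levels in $P$, and on the shifts of the blocks that miss the window. Properties 1–3 are determined by these data. The three terms of (16) are then independent. The first depends only on the remaining shifts, and the other two on disjoint sets of entries of $V_*$.

By property 2, the $\lambda_\alpha$ with $\alpha\in P$ are independent, and each has a Gaussian density restricted to the window. All shifts are at most $1$ in modulus w.o.p., so these densities are constant up to a factor $1+O(L\delta)$. We may replace them by uniform densities at a cost $O(nL\delta)=o(1)$ in total variation.

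The eigenvectors with $\alpha\in P$ belong to different blocks. Therefore $(V_*)_{PP}$ has independent Gaussian entries, circular off the diagonal. Their variances are

$$\sigma_*^2\sum_{\mathcal C}\|\Psi_\alpha|_{\mathcal C}\|^2\,\|\Psi_\gamma|_{\mathcal C}\|^2\ \ge\ (\sigma_*\ell^2/q)^2=(b\ell^2/N)^2,$$

by (14). This is the purpose of the construction: *every* pair of levels in the window is coupled with an amplitude much larger than $1/N$. We can write $(V_*)_{PP}$ as $(b\ell^2/N)W$ plus an independent Gaussian matrix.

Multiply by $\nu=n/(2\delta)=N\rho(E)(1+o(1))$, and condition also on $U$. We arrive at

$$
\nu H_{\rm eff}=A+\sqrt s\,W,\qquad A=\mathrm{diag}(\varepsilon_\alpha)+Y_1+Y_2,\qquad s=(\nu b\ell^2/N)^2. \tag{17}
$$

The terms are independent and have the following properties.

* The $\varepsilon_\alpha$ are independent and uniform on $[-n/2,n/2]$.
* $Y_1$ has independent centered Gaussian entries of variance at most $q^2\le n^{0.9}$.
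* $Y_2$ is fixed, with $\|Y_2\|^2\le4q^4\ell^8\le n^{0.9}$.
* $s\to\infty$, and $s\le\ell^4=o(n)$.

Appendix B derives from these properties that, in probability,

$$
\mathrm{Tr}\,(A-s\zeta)^{-1}\to i\pi\quad\text{locally uniformly for }\operatorname{Im}\zeta>0. \tag{18}
$$

Appendix C shows that (18), for deterministic $A$, implies convergence of the levels of $A+\sqrt sW$ to the sine process. We apply this conditionally on $A$, along subsequences on which (18) holds almost surely. It follows that the rescaled levels of $H$ converge in distribution to the sine process. The moment bounds (4) then give convergence of all correlation functions.

### E. The eigenvectors

Let $G=(A+\sqrt sW-i)^{-1}$, so that $G_{\alpha\alpha}=1/(\varepsilon_\alpha-i-\Sigma_\alpha(i))$. Averaging over $\varepsilon_\alpha$ gives, for $\theta>0$,

$$\mathbb P(|G_{\alpha\alpha}|>\theta)\le\frac2{n\theta}\,\mathbb P\big(\operatorname{Im}\Sigma_\alpha(i)<1/\theta\big).$$

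For large $R$, with probability close to one, $A+\sqrt sW$ has at least two levels in $[-R,R]$. By interlacing, the matrix with $\alpha$ removed then has a level there. If $\varphi$ is its eigenvector and $v$ is the removed column, then

$$\operatorname{Im}\Sigma_\alpha(i)\ge|\varphi^*v|^2/(R^2+1).$$

The number $\varphi^*v$ contains an independent Gaussian term of variance $s\to\infty$. So $\operatorname{Im}\Sigma_\alpha(i)\to\infty$ in probability, uniformly in $\alpha$. Summing over $\alpha$, we find that $\max_\alpha|G_{\alpha\alpha}|\to0$ in probability.

Let $\sum c_\alpha\Psi_\alpha$ be a normalized eigenvector of $H$ with energy within $T/N$ of $E$. Then $\|c_{P^c}\|\le2\|X\|=o(1)$, and (15) annihilates $c_P$. Hence $\|G^{-1}c_P\|\le T+2$, and for $\alpha\in P$

$$|c_\alpha|^2\le(T+2)^2(GG^*)_{\alpha\alpha}=(T+2)^2\operatorname{Im}G_{\alpha\alpha}.$$

The vectors $\Psi_\alpha$ with $\alpha\in P$ have disjoint supports, so the largest component of the eigenvector tends to zero. We have proved:

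**Theorem 2.** *Let $\beta=2$ and $E_0>0$, and let $h$ satisfy (11). As $M\to\infty$, the ensemble (12) has $S\le Ch(\ln\ln N)^2/\ln N$, and its statistics is Wigner–Dyson at every fixed $E\in[-E_0,E_0]$. For each such $E$ and each fixed $T$, the maximum of $\|\psi\|_\infty$ over the normalized eigenvectors with energy within $T/N$ of $E$ tends to zero in probability.*

A constant $h$ gives the result stated in the Introduction. The choice $h=\ln\ln M$ eventually satisfies (11) for every $E_0$. It gives the same conclusions at every real energy, with $S\le C(\ln\ln N)^3/\ln N$.

## VI. THE VIRIAL TERMS

Let $\beta=2$ and $y_{ij}=t^2\sigma_{ij}^2$. The two- and three-level terms of Ref. [9] can be written as

$$
b\tilde K_1=-\frac{2\sqrt{2\pi}}{Nt}\sum_{i<j}y_{ij}e^{-y_{ij}},\qquad b^2\tilde K_2=\frac2{\sqrt3\,Nt^2}\sum_{i<j<l}\Phi(y_{ij},y_{jl},y_{li}), \tag{19}
$$

where

$$\Phi(y_1,y_2,y_3)=\sum_{k_1,k_2,k_3\ge0}\frac{2k_1k_2k_3-k_1k_2-k_2k_3-k_3k_1}{\Gamma(k_1+k_2+k_3-3/2)}\prod_{i=1}^3\frac{\Gamma(k_i-1/2)}{k_i!}(-y_i)^{k_i}.$$

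Since $ye^{-y}\le\sqrt y$, we have $|b\tilde K_1|\le\sqrt{2\pi}\,S$.

As in Ref. [10], Hankel's integral for $1/\Gamma$ turns $\Phi$ into a combination of binomial series. Summing them gives

$$
\Phi=\frac{2\pi^{3/2}}{2\pi i}\int e^z\,\frac{z(y_1y_2+y_2y_3+y_3y_1)+2y_1y_2y_3}{\sqrt{z+y_1}\,\sqrt{z+y_2}\,\sqrt{z+y_3}}\,dz. \tag{20}
$$

Order the arguments so that $y_1\ge y_2\ge y_3$. Take $z=w-y_3$, with $w$ running around the negative half-axis at distance $1$. On this contour,

$$\frac1{|z+y_i|}\le\frac{2+|w|}{1+y_i-y_3}\le\frac{(2+|w|)(1+y_3)}{1+y_i}.$$

The numerator in (20) is at most $C(|w|+y_3)y_1y_2$ in modulus. The factor $e^{w-y_3}$ absorbs the powers of $|w|$ and $y_3$, so $|\Phi|\le C\sqrt{y_1y_2}$. Any two sides of a triangle share a vertex, and hence the sum over triples in (19) is at most $CNt^2S^2$.

Appendix A passes from local statistics to the true form factor. Together with Theorems 1 and 2, this gives:

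**Theorem 3.** *Let $\beta=2$. For every profile and all $N$ and $\tau>0$,*

$$|b\tilde K_1|\le CS,\qquad|b^2\tilde K_2|\le CS^2 .$$

*If $S\le1/(20\ln N)$, then $\tilde K_N(\tau)\to1$. For the ensemble (12) with $h=\ln\ln M$, we have $1+b\tilde K_1+b^2\tilde K_2\to1$ uniformly in $\tau$, but*

$$
\tilde K_N(\tau)\to\int\min\Big\{\rho(E),\frac{\rho(0)\tau}{2\pi}\Big\}\,dE. \tag{21}
$$

*Both limits of $\tilde K_N$ are in the sense of distributions on $\tau>0$.*

The right side of (21) vanishes as $\tau\to0$. For this ensemble the two- and three-level terms thus predict the level compressibility $1$, whereas the limiting form factor gives $0$.

The opposite inference can fail as well. For the tridiagonal profile $\mathcal F(r)=\mathbf 1[r=1]$, formula (20) gives $\Phi(y,y,0)/y\to2\pi^{3/2}/\Gamma(-1/2)=-\pi$ as $y\to\infty$. Hence $\tilde K_2\to-2\pi/\sqrt3$ as $N\to\infty$ at fixed $b$ and $\tau$, although such chains are localized [20].

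## VII. CONCLUSIONS

For a general Gaussian profile, the smallness of the two- and three-level terms does not control the form factor. No bound on the remainder of the truncated expansion can be uniform in the profile and in $N$ and tend to zero with $S$. The Poisson prediction is always correct when $S\ln N\le1/20$. In the unitary class it can be replaced by the Wigner–Dyson law when $S\ln N$ is of order $(\ln\ln N)^2$.

The example uses an $N$-dependent profile with arithmetic structure, so it does not contradict the results of Ref. [9] for smooth power-law profiles. We make no claim about the virial terms with four or more levels. It remains open whether the factor $(\ln\ln N)^2$ can be removed. We have not proved the orthogonal analogue of Theorem 2, which would need a substitute for Appendix C.

## APPENDIX A: THE FORM FACTOR

Assume that $S^2\ell\to0$, and that the statistics is either Poissonian at every energy or Wigner–Dyson at every energy. Let $w$ be smooth with compact support in $(0,\infty)$, and put $\hat w(y)=\int w(\tau)e^{i\tau y}d\tau$.

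By Lemma 1, the mean density of states per site $\rho_N$ converges to $\rho$ uniformly, and hence in $L^2$. Integrated against $w$, the second term of (2) is at most $C\int_{t\ge cN}|\hat\rho_N(t)|^2dt$. This tends to zero by Plancherel's theorem.

Take a continuous, compactly supported $\phi$ with $\int\phi=1$. The first term of (2), integrated against $w$, equals $\int\mathbb E\,Z(E)\,dE$, where

$$Z(E)=\sum_{\alpha,\gamma}\phi\big(N(\lambda_\alpha-E)\big)\,\hat w\big(N\rho(0)(\lambda_\alpha-\lambda_\gamma)\big).$$

By (4) and the rapid decay of $\hat w$, we have $\mathbb E|Z(E)|^4\le C$, and distant levels $\gamma$ contribute uniformly little. The limit of $\mathbb E\,Z(E)$ is therefore determined by the local statistics. It is $\rho(E)\int w$ in the Poisson case, and $\int w(\tau)\min\{\rho(E),\rho(0)\tau/2\pi\}\,d\tau$ in the Wigner–Dyson case.

It remains to control large $|E|$. We have $|\mathbb E\,Z(E)|\le C\,\mathbb P(Z(E)\ne0)^{3/4}$ and

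$$\int E^2\,\mathbb P(Z(E)\neq0)\,dE\le C(1+N^{-1}\mathbb E\,\mathrm{Tr}H^2)\le C .$$

By Hölder's inequality, the integral of $|\mathbb E\,Z(E)|$ over $|E|>R$ tends to zero as $R\to\infty$, uniformly in $N$. So the limit may be taken under the integral over $E$.

## APPENDIX B: THE RESOLVENT OF THE EFFECTIVE HAMILTONIAN

We prove (18) under the assumptions listed after (17). Put $\eta=n^{-0.05}$. By (3), the mean density of levels of $A$ at $\lambda$ is

$$\frac1n\sum_\alpha\mathbb P\big(|\lambda+\Sigma_\alpha(\lambda)|<n/2\big)\le1 .$$

By (4), with probability at least $1-2\eta$ the matrix $A^{(\alpha)}$ has no level within $\eta$ of $\lambda$. Split the removed column as $v=v_1+v_2$, according to $Y_1$ and $Y_2$, and put $\phi(\mu)=\min(\eta^{-1},|\mu-\lambda|^{-1})$. On that event,

$$|\Sigma_\alpha(\lambda)|\le|(Y_1+Y_2)_{\alpha\alpha}|+2v_1^*\phi(A^{(\alpha)})v_1+2n^{0.95}.$$

The vector $v_1$ is independent of $A^{(\alpha)}$, and $\mathbb E\,\mathrm{Tr}\,\phi(A^{(\alpha)})\le C\ln n$ by (4). The first two terms therefore have mean $O(n^{0.9}\ln n)$. Hence $\mathbb P(|\Sigma_\alpha(\lambda)|\ge n/4)\le C\eta$, and the mean density is at least $1-C\eta$ on $[-n/4,n/4]$.

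For an interval $I$ in this range, the sharp constant in (4) gives $\mathbb E\,\mathcal N(I)^2\le|I|^2+|I|$. Consequently,

$$
\mathbb E\big(\mathcal N(I)-|I|\big)^2\le|I|+C\eta|I|^2. \tag{B1}
$$

Subtract Lebesgue measure on $[-n/2,n/2]$ from the counting measure of the levels of $A$. Let $\Delta(x)$ be the distribution function of the difference, normalized by $\Delta(0)=0$. Integration by parts gives

$$\mathrm{Tr}\,(A-z)^{-1}=\int_{-n/2}^{n/2}\frac{dx}{x-z}+\int\frac{\Delta(x)\,dx}{(x-z)^2}.$$

Let $z=s\zeta$, with $\zeta$ in a compact subset of the upper half-plane. The first term tends to $i\pi$, because $s=o(n)$. The second is at most $C\int|\Delta(x)|(|x|+s)^{-2}dx$ in modulus.

By (B1), the part $|x|\le n/4$ of this integral has mean $O(s^{-1/2}+\sqrt\eta\ln n)=o(1)$. For the remaining part, note that $\|Y_1+Y_2\|=o(n)$ in probability. Weyl's inequality and the Glivenko–Cantelli theorem give $\sup|\Delta|=o(n)$ in probability, so this part also tends to zero. This proves (18).

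## APPENDIX C: THE SINE KERNEL

Let $A$ be deterministic, with eigenvalues $a_j$. Suppose that $s\to\infty$ and that

$$m(\zeta)=\sum_j(a_j-s\zeta)^{-1}\to i\pi$$

locally uniformly in the upper half-plane. We use the saddle point method of Refs. [21,22], with contours adapted to this hypothesis.

The levels of $A+\sqrt sW$ form a determinantal process. Put $g(\zeta)=\zeta^2/2+s^{-1}\sum_j\ln(s\zeta-a_j)$. For any $\zeta_0=\xi_0+i\eta_0$ with $\eta_0>0$, Eqs. (1.8)–(1.9) of Ref. [22] give, after rescaling, the kernel

$$
\frac{\sin\eta_0(x-y)}{\pi(x-y)}+\frac1{(2\pi i)^2}\int_{\xi_0+i\mathbb R}d\zeta\oint d\omega\;\frac{e^{s[g(\zeta)-g(\omega)]-x(\zeta-\xi_0)+y(\omega-\xi_0)}}{\zeta-\omega}. \tag{C1}
$$

The $\omega$-contour encircles all $a_j/s$ and the segment between $\zeta_0$ and $\bar\zeta_0$. It meets the vertical line only at these two points.

Since $g'(\zeta)=\zeta-m(\zeta)$, Hurwitz's theorem provides $\zeta_0\to i\pi$ with $g'(\zeta_0)=0$. With this choice the first term of (C1) tends to the sine kernel. We show that the second tends to zero.

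On the convex region $\operatorname{Im}\zeta\ge1+|\operatorname{Re}\zeta|/2$ we have $m'\to0$ uniformly. On its compact subsets this follows from the hypothesis. For $|\zeta|\ge R$ in the region,

$$|m'(\zeta)|\le\sum_j\frac s{|a_j-s\zeta|^2}\le C\,\frac{\operatorname{Im}m(iR)}R\to\frac{C\pi}R,$$

and $R$ is arbitrary. Therefore, uniformly on the region,

$$
g(\zeta)-g(\zeta_0)=\big(\tfrac12+o(1)\big)(\zeta-\zeta_0)^2. \tag{C2}
$$

Open the $\omega$-contour into the rays $\zeta_0+r(\pm1+i/2)$, $r\ge0$, and their complex conjugates. The Gaussian decay of $e^{-s\omega^2/2}$ allows this. By (C2), $\operatorname{Re}[g(\omega)-g(\zeta_0)]\ge r^2/4$ on the rays.

On the line $\zeta=\xi_0+iv$, formula (C2) gives $\operatorname{Re}[g(\zeta)-g(\zeta_0)]\le-(v-\eta_0)^2/4$ for $v\ge2$. For smaller $v$ we use

$$\partial_v\operatorname{Re}g(\zeta)=v\Big(\sum_j\frac s{|s\zeta-a_j|^2}-1\Big).$$

The bracket decreases for $v>0$ and vanishes at $v=\eta_0$, so $\operatorname{Re}g$ increases on $(0,\eta_0]$. By this and conjugation symmetry, $\operatorname{Re}[g(\zeta)-g(\zeta_0)]\le-c(|v|-\eta_0)^2$ on the whole line.

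Put $\mathsf r^2=(|v|-\eta_0)^2+r^2$. Then $|\zeta-\omega|\ge c\,\mathsf r$, and the integrand in (C1) is at most $C\mathsf r^{-1}e^{-cs\mathsf r^2+|y|\mathsf r}$ in modulus. The double integral is thus $O(s^{-1/2})$, uniformly for bounded $x$ and $y$. The kernel converges locally uniformly to $\sin\pi(x-y)/\pi(x-y)$, and the levels converge to the sine process.
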